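\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Practically significant changes in a multivariate time series:\\
for which norms does the parametric rate survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gradual change in the mean of a time series is called relevant if the distance of the mean from a benchmark exceeds a given threshold. For a univariate series, an excess that persists over a fixed fraction of the sample can be detected at the parametric rate $n^{-1/2}$. We show that for a multivariate series this depends on the norm in which the distance is measured.

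For fixed dimension, independent Gaussian errors and means of H\"older smoothness $\beta\ge1$, we determine the best polynomial rate of minimax detection for every norm. Its exponent is $\min\{1/2,s_*\beta/(2\beta+1)\}$, where $s_*\in[1,2]$ is the power type of the modulus of smoothness of the norm. For Lipschitz means in dimension at least two, the $\ell_q$-norm admits the parametric rate if and only if $3/2\le q<\infty$, and every polyhedral norm, including the maximum norm, has the minimax rate $n^{-1/3}\exp\{-\Theta(\sqrt{\log n})\}$. The optimal exponent is attained by a multiscale test which does not use the duration of the deviation. This test also applies to dependent errors that satisfy a sufficiently accurate strong approximation.
\end{abstract}

\section{Introduction}

In climatology and quality control one expects a mean to drift, and the question is whether it has drifted too far. We study this question in the model
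\begin{equation}\label{model}
X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\mu:[0,1]\to\R^d$ is unknown, the errors are centered and the dimension $d$ is fixed. Let $\mu_0$ be the average mean over a reference period $[0,t_0]$. Given a norm $\|\cdot\|$ on $\R^d$ and a threshold $\Delta>0$, the hypothesis of no relevant change is
\begin{equation}\label{null}
H_0:\quad \|\mu(t)-\mu_0\|\le\Delta\quad\text{for all }t\in(t_0,1].
\end{equation}
We test it against deviations of size $\rho$ and duration $h$, that is,
\begin{equation}\label{alt}
H_1(\rho,h):\quad \|\mu(t)-\mu_0\|\ge\Delta+\rho\quad\text{throughout some interval of length $h$ in }(t_0,1].
\end{equation}

Relevant hypotheses for abrupt changes were studied by \citet{DW16} and, in the supremum norm, by \citet{DKA20} and \citet{B26}. For a gradually varying mean, tests based on kernel estimates were developed by \citet{BDH21} and \citet{H26}, and for functional data by \citet{BD25a}. These tests work at nonparametric rates. \citet{BD25b} observed that much more is possible for $d=1$. They compare local averages of all lengths with the benchmark, using the calibration of \citet{DS01}, and in this way detect a lasting excess of order $n^{-1/2}$.

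The gain has a simple source. A continuous real function that stays outside $[-\Delta,\Delta]$ stays on one side of it, and so does its average. But the quantity of interest is often a vector, for example the temperatures at several stations. For $d\ge2$ the mean can travel around the tolerance region, and its averages can lie inside the region although the mean itself never does. In the maximum norm, some component exceeds the threshold at every moment, but it need not always be the same one. This raises the question whether \emph{any} test can accumulate such evidence over time.

\textbf{Our contribution} is an answer for every norm. Suppose that the errors are independent and Gaussian, that $\mu$ is Lipschitz continuous on $(t_0,1]$, that $h$ is fixed and that $d\ge2$. For the $\ell_q$-norms, the smallest excess $\rho$ that can be detected uniformly over the alternative is as follows.
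\begin{center}
\begin{tabular}{ll}
\toprule
norm & minimax separation\\
\midrule
$\ell_q$, $3/2\le q<\infty$ & of order $n^{-1/2}$\\
$\ell_q$, $1<q<3/2$ & $n^{-q/3+o(1)}$\\
$\ell_1$, $\ell_\infty$ and all other polyhedral norms & $n^{-1/3}\exp\{-\Theta(\sqrt{\log n})\}$\\
\bottomrule
\end{tabular}
\end{center}
An excess at a single time point can already be detected at the rate $(\log n/n)^{1/3}$ of uniform estimation. For the maximum norm, a deviation that lasts for the whole period is therefore easier to detect only by a factor $n^{o(1)}$. More generally, Theorem \ref{thm:general} gives the optimal exponent for an arbitrary norm and H\"older smoothness $\beta\ge1$ in terms of the modulus of smoothness of the norm. The upper bound comes from a multiscale test that follows the estimated direction of the deviation (Theorem \ref{thm:test}). For sufficiently smooth norms and durations that tend to zero not too fast, this test attains the univariate detection boundary with its exact constant.

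The closest earlier lower bounds concern nonsmooth functionals. \citet{LNS99}, \citet{CL11} and \citet{HJM20} use priors with matching moments for the estimation of $L_r$-norms, and \citet{JN02} do so for testing positivity. Our critical exponent $1+1/(2\beta)$ is of the kind found by \citet{INK87} for the efficient estimation of smooth functionals. These results do not apply to \eqref{alt}, because our alternative must lie outside the tolerance region at \emph{all} times of an interval. Indeed, for $d=1$ this requirement makes the problem parametric. It also rules out the usual sums of disjoint bumps, which return to a baseline common to both hypotheses.

Our proofs borrow three further ideas. Estimating a direction from past data in order to obtain a martingale follows \citet{LvdL16}. The test for polyhedral norms uses the rational approximation of \citet{N64}, in the way that \citet{BRS95} used it to describe an intersection of halfspaces by the sign of a polynomial. Lemma \ref{lem:moments} is a quantitative form of the fact that rapidly growing sequences are Stieltjes moment sequences \citep{Boas39}. We also note that the degree bounds of \citet{MP69} and \citet{S13} for an intersection of two halfspaces yield, by duality, matching priors at a corner for one time point. What is needed here is a construction along a continuous path. It is provided by Lemma \ref{lem:chain} and Proposition \ref{prop:corner}, which do not use those bounds.

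\section{Multiscale detection of relevant changes in a vector-valued mean}\label{sec:test}

Throughout, $t_0\in(0,1)$, $\Delta$, $d$ and the norm are fixed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual norm of $\|\cdot\|$. With $k_0=\lfloor nt_0\rfloor$, the benchmark and its estimator are
\[
\mu_0=\frac1{k_0}\sum_{i=1}^{k_0}\mu(i/n),\qquad \hat\mu_0=\frac1{k_0}\sum_{i=1}^{k_0}X_i .
\]
Fix $\beta\ge1$ and $L>0$, and let $\underline\beta=\lceil\beta\rceil-1$. We denote by $\cH$ the class of functions $\mu$ that are $\underline\beta$ times differentiable on $(t_0,1]$ and satisfy there
\[
|\mu(t)-\mu(t')|\le L|t-t'|,\qquad
|\mu^{(\underline\beta)}(t)-\mu^{(\underline\beta)}(t')|\le L|t-t'|^{\beta-\underline\beta}.
\]
Nothing is assumed on $[0,t_0]$, and a jump at $t_0$ is allowed. We put
\[
a_n=n^{-\beta/(2\beta+1)},\qquad \Gamma(h)=\sqrt{2\log(e/h)},
\]
and consider durations $h=h_n$ that satisfy, for all large $n$,
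\begin{equation}\label{duration}
n^{-\gamma}\le h\le1-t_0\qquad\text{for some fixed }0<\gamma<1/(2\beta+1).
\end{equation}

The geometry of the norm enters through its modulus of smoothness
\[
\varrho(\tau)=\sup\Big\{\frac{\|z+\tau w\|+\|z-\tau w\|}2-1~\Big|~\|z\|=1,\ \|w\|\le1\Big\}.
\]
For $s\in[1,2]$ the norm is called \emph{$s$-smooth} if $\varrho(\tau)\le C\tau^s$ for some $C$ and all $\tau>0$. Every norm is $1$-smooth, and we define
\[
s_*=\sup\{s\in[1,2]\mid\text{the norm is $s$-smooth}\}.
\]
The $\ell_q$-norm is $\min\{q,2\}$-smooth for $1\le q<\infty$ \citep[Section 1.e]{LT79}. Polyhedral norms have $s_*=1$ if $d\ge2$, whereas the absolute value on $\R$ is $2$-smooth.

\begin{assumption}\label{ass}~
\begin{itemize}
\item[(A1)] There are a positive definite matrix $\Sigma$, a number $p>\beta/(2\beta+1)$ and a standard $d$-dimensional Brownian motion $B$ such that
\[
\max_{k\le n}\Big|\sum_{i=1}^k\epsilon_i-\Sigma^{1/2}B(k)\Big|=O_\P(n^{1/2-p}).
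\]
\item[(A2)] There is an estimator $\hat\sigma>0$ of $\sigma=\max_{\|u\|_*\le1}(u^\top\Sigma u)^{1/2}$ with $\hat\sigma-\sigma=o_\P(1/\sqrt{\log n})$.
\end{itemize}
\end{assumption}

Condition (A1) is a multivariate version of the assumption in \citet{BD25b}, with an additional restriction on $p$. It holds for i.i.d.\ errors with a nonsingular covariance and more than $4\beta+2$ moments \citep{E89}; see \citet{KW20} for dependent errors. Difference-based estimators of the long run variance, as in \citet{WZ07}, are the natural candidates in (A2).

We now construct the test. For a large integer $\ell$ let $w_1,\dots,w_\ell$ be the least squares weights such that $\sum_lw_lP(l)=P(0)$ for all polynomials $P$ of degree at most $\underline\beta$. Then $\ell w_l$ is a polynomial in $l/\ell$ with bounded coefficients, so that
\begin{equation}\label{weights}
\max_l|w_l|+\sum_{l<\ell}|w_{l+1}-w_l|\le C/\ell .
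\end{equation}
For $\beta=1$ we simply have $w_l=1/\ell$. Take $\ell=\lceil a_n^{-2}\rceil$ and $m=\lceil na_n\rceil$. Divide the indices after $k_0+\ell$ into consecutive blocks of length $m$, and discard an incomplete last block. For $i$ in the block $\{k+1,\dots,k+m\}$ define
\[
\hat\theta_i=\sum_{l=1}^\ell w_lX_{k+1-l}-\hat\mu_0,\qquad \hat u_i=\Pi(\hat\theta_i/a_n),
\]
where $\Pi$ is the Euclidean projection onto $\{u\mid\|u\|_*\le1\}$. The vector $\hat u_i$ uses only observations before the block, and it estimates the direction in which the current deviation is largest. The test statistic is
\begin{equation}\label{stat}
\hat T_{n,\Delta}=\max_I\Big\{\frac1{\hat\sigma\sqrt{|I|}}\sum_{i\in I}\big(\ip{\hat u_i}{X_i-\hat\mu_0}-\Delta\big)-\Gamma(|I|/n)\Big\},
\end{equation}
where $I$ runs through all unions of consecutive blocks.

For a standard real Brownian motion $\tilde B$, the random variable
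\begin{equation}\label{M}
M=\sup_{0\le t<t'\le1}\Big(\frac{|\tilde B(t')-\tilde B(t)|}{\sqrt{t'-t}}-\Gamma(t'-t)\Big)_+
\end{equation}
is almost surely finite \citep[Theorem 2.1]{DS01}. Choose $c'$ and $c''>0$ with $\P(M\ge c')\le\alpha/2$ and $\P(\chi_d^2\ge t_0(c'')^2)\le\alpha/2$. We reject $H_0$ if
\begin{equation}\label{test}
\hat T_{n,\Delta}>c_\alpha:=c'+c''.
\end{equation}

\begin{theorem}\label{thm:test}
Let Assumption \ref{ass} hold along a sequence of mean functions $\mu=\mu_n$.
\begin{itemize}
\item[(a)] If every $\mu_n$ satisfies $H_0$, then $\limsup_n\P(\hat T_{n,\Delta}>c_\alpha)\le\alpha$. The functions $\mu_n$ need not belong to $\cH$.
\item[(b)] Let the norm be $s$-smooth and let \eqref{duration} hold. For every $\alpha'>0$ there is a constant $C$, not depending on $(\mu_n)$, such that $\liminf_n\P(\hat T_{n,\Delta}>c_\alpha)\ge1-\alpha'$ whenever $\mu_n\in\cH$ satisfies $H_1(\rho,h)$ with
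\[
\rho\ge\sigma\,\frac{\Gamma(h)+C}{\sqrt{nh}}+Ca_n^s .
\]
\end{itemize}
\end{theorem}

\begin{remark}~
\begin{itemize}
\item[(1)] The first term in (b) is the univariate detection boundary, and the second is the cost of estimating the direction. The second term is $O(n^{-1/2})$ exactly if $s\ge1+1/(2\beta)$.
\item[(2)] The test uses $\beta$, but not $L$, $h$ or $s$. Since the directions do not depend on $\Delta$, the statistic \eqref{stat} is decreasing in $\Delta$. As in \citet{BD25b}, one can therefore report the smallest threshold that is not rejected.
\end{itemize}
\end{remark}

\section{Minimax detection boundaries}\label{sec:minimax}

We now show that the exponent in the term $a_n^s$ cannot be improved by any test. In this section the errors are independent and $N(0,\Sigma)$-distributed with a known positive definite $\Sigma$. Fix $\alpha\in(0,1/2)$. The minimax separation $\rho_n^*(h)$ is the infimum of all $\rho>0$ for which some test of $H_0$ against $H_1(\rho,h)$ has both error probabilities at most $\alpha$, uniformly over $\mu\in\cH$. In particular, the lower bounds apply to tests which may exploit smoothness under both hypotheses.

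\begin{theorem}\label{thm:general}
Consider an arbitrary norm on $\R^d$ and assume \eqref{duration}.
\begin{itemize}
\item[(a)] If the norm is $s$-smooth, then
\[
\frac{\Gamma(h)}{\sqrt{nh}}\lesssim\rho_n^*(h)\lesssim\frac{\Gamma(h)}{\sqrt{nh}}+a_n^s .
\]
If in addition $h\to0$ and $a_n^s=o(\Gamma(h)/\sqrt{nh})$, then
\[
\rho_n^*(h)=(1+o(1))\,\sigma\sqrt{\frac{2\log(1/h)}{nh}} .
\]
\item[(b)] If $\log(1/h)/\log n$ converges to a limit $\gamma_0$, then
\begin{equation}\label{exponent}
\limsup_{n\to\infty}\frac{\log\rho_n^*(h)}{\log n}=-\min\Big\{\frac{1-\gamma_0}2,\ \frac{s_*\beta}{2\beta+1}\Big\}.
\end{equation}
\end{itemize}
\end{theorem}

For fixed $h$ the parametric rate is thus attained if the norm is $(1+1/(2\beta))$-smooth, and it is missed by a power of $n$ if $s_*<1+1/(2\beta)$. Formula \eqref{exponent} describes the best exponent that is valid for all large $n$. Its lower bound is obtained along a subsequence, since a general norm may behave differently on different scales. The next two results hold along the full sequence. A norm is called polyhedral if its unit ball is a polytope.

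\begin{theorem}\label{thm:poly}
Let $d\ge2$, let the norm be polyhedral and assume \eqref{duration}. There are constants $0<c<C$ such that, for all large $n$,
\[
a_n\,e^{-C\sqrt{\log n}}\le\rho_n^*(h)\le a_n\,e^{-c\sqrt{\log n}} .
\]
\end{theorem}

\begin{theorem}\label{thm:lq}
Let $d\ge2$ and consider the $\ell_q$-norm. If $1<q<1+1/(2\beta)$ and \eqref{duration} holds, there is a constant $C$ such that, for all large $n$,
\[
a_n^q\,e^{-C\sqrt{\log n}}\le\rho_n^*(h)\le C\Big(a_n^q+\frac{\Gamma(h)}{\sqrt{nh}}\Big).
\]
For fixed $h\in(0,1-t_0]$ and $q\in[1,\infty]$, we have $\rho_n^*(h)\asymp n^{-1/2}$ if and only if $1+1/(2\beta)\le q<\infty$.
\end{theorem}

\begin{remark}~
\begin{itemize}
\item[(1)] For the maximum norm in dimension $d\ge2$, no finite degree of smoothness of the mean restores the parametric rate. For the Euclidean norm, Lipschitz continuity suffices.
\item[(2)] In the estimation of nonsmooth functionals, polynomial approximation improves the plug-in rate by a power of $\log n$. The gain in Theorem \ref{thm:poly} is larger than every such power. Both hypotheses constrain the mean at each time point, so only the sign of a local statistic's expectation matters. One may therefore approximate by a rational function and multiply by its positive denominator.
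\item[(3)] The lower bounds are minimax statements. For a polyhedral norm, a \emph{fixed} continuous path on the boundary of the tolerance region spends some time interval on a single facet, where the problem is univariate. Local alternatives around a fixed path therefore hide the effect. The length of that interval has no uniform lower bound.
\item[(4)] We do not determine the order of the subpolynomial factor for $1<q<1+1/(2\beta)$. The test behind the upper bound in Theorem \ref{thm:poly} uses the Gaussian law of the errors and the value of $\gamma$. It serves to identify the rate and is not proposed for applications.
\end{itemize}
\end{remark}

\section{Proofs}

We write $\theta_i=\mu(i/n)-\mu_0$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\mu$ and may change from line to line.

\subsection{Proof of Theorem \ref{thm:test}}

With $\bar\epsilon=\hat\mu_0-\mu_0$ we have
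\begin{equation}\label{decomp}
\ip{\hat u_i}{X_i-\hat\mu_0}-\Delta=\big(\ip{\hat u_i}{\theta_i}-\Delta\big)+\ip{\hat u_i}{\epsilon_i}-\ip{\hat u_i}{\bar\epsilon}.
\end{equation}
Let $\epsilon_i'=\Sigma^{1/2}(B(i)-B(i-1))$, let $e_n$ be the maximum in (A1), and let $u_i'$ be the directions computed from the observations $\mu(i/n)+\epsilon_i'$. By \eqref{weights} and summation by parts, replacing $\epsilon$ by $\epsilon'$ changes each $\hat\theta_i$ by at most $Ce_n/\ell$. As $\Pi$ is a contraction, $|\hat u_i-u_i'|\le Ce_na_n$. The block sums of $\epsilon'$ are uniformly $O_\P(\sqrt{m\log n})$, and $a_n\sqrt m\le C$. Summing block by block gives
\begin{equation}\label{coupling}
\max_I\frac1{\sqrt{|I|}}\Big|\sum_{i\in I}\big(\ip{\hat u_i}{\epsilon_i}-\ip{u_i'}{\epsilon_i'}\big)\Big|
=O_\P\Big(\frac{\sqrt n}m\,n^{1/2-p}\sqrt{\log n}\Big)=o_\P(1),
\end{equation}
because $m\ge na_n$ and $p>\beta/(2\beta+1)$. Since $\|\Sigma^{1/2}x\|\le\sigma|x|$, we also have
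\begin{equation}\label{bench}
\max_I\frac1{\sigma\sqrt{|I|}}\Big|\sum_{i\in I}\ip{\hat u_i}{\bar\epsilon}\Big|\le\frac{\sqrt n\,\|\bar\epsilon\|}\sigma\le\frac{|B(k_0)|}{\sqrt{t_0k_0}}+o_\P(1).
\end{equation}

\textbf{Level.} Set $u_i'=0$ outside the blocks. The process
\[
V(t)=\sigma^{-1}\int_0^t\ip{\Sigma^{1/2}u'_{\lceil r\rceil}}{dB(r)}
\]
has a predictable integrand. It is a continuous martingale whose quadratic variation $[V]$ grows at rate at most one. By the Dambis--Dubins--Schwarz theorem, $V(t)=\sqrt n\,\tilde B([V]_t/n)$ for a Brownian motion $\tilde B$, possibly on an enlarged probability space. The function $x\mapsto\sqrt x\,\Gamma(x)$ increases on $(0,1]$. With $M$ as in \eqref{M} we therefore obtain, simultaneously for all $I$,
\[
\frac1{\sigma\sqrt{|I|}}\sum_{i\in I}\ip{u_i'}{\epsilon_i'}\le\Gamma(|I|/n)+M .
\]
Under $H_0$ the first term in \eqref{decomp} is nonpositive, because $\|\hat u_i\|_*\le1$. Together with \eqref{coupling}, \eqref{bench} and (A2), this yields $\hat T_{n,\Delta}\le M+|B(k_0)|/\sqrt{t_0k_0}+o_\P(1)$, and (a) follows.

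\textbf{Power.} Let $I$ be the union of the blocks that lie in the interval from \eqref{alt}. By \eqref{duration}, $|I|=nh(1+O(n^{-c}))$. Put $x_i=\hat\theta_i-a_n\hat u_i$ and $v_i=\theta_i-x_i$. The projection satisfies $\ip{x_i}{u-\hat u_i}\le0$ whenever $\|u\|_*\le1$, which means that $\ip{\hat u_i}{x_i}=\|x_i\|$. Hence
\[
\ip{\hat u_i}{\theta_i}=2\|x_i\|-\ip{\hat u_i}{x_i-v_i}\ge2\|x_i\|-\|x_i-v_i\|,
\]
and for $x_i\neq0$ it follows that
\begin{equation}\label{loss}
\|\theta_i\|-\ip{\hat u_i}{\theta_i}\le\|x_i+v_i\|+\|x_i-v_i\|-2\|x_i\|\le C\|x_i\|^{1-s}\|v_i\|^s .
\end{equation}
By Taylor's theorem, the bias of $\hat\theta_i$ is $O((\ell/n)^\beta+m/n)=O(a_n)$. Its stochastic part is a centered Gaussian vector with second moment $O(a_n^2)$, plus a remainder bounded by $Ce_n/\ell=o_\P(a_n)$. Thus $\max_{i\in I}\|v_i\|=o_\P(1)$, so that $\min_{i\in I}\|x_i\|\ge\Delta/2$ with probability tending to one. By Markov's inequality, the average of \eqref{loss} over $I$ is then $O_\P(a_n^s)$. For this deterministic set $I$, the sum $\sum_{i\in I}\ip{u_i'}{\epsilon_i'}$ is centered and has variance at most $\sigma^2|I|$. We conclude that
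\[
\hat T_{n,\Delta}\ge\frac\sigma{\hat\sigma}\Big\{\frac{\sqrt{|I|}}\sigma\big(\rho-O_\P(a_n^s)\big)-O_\P(1)\Big\}-\Gamma(|I|/n),
\]
where the stochastic bounds are uniform in $\mu$. Part (b) now follows from (A2). \qed

\subsection{Proof of Theorem \ref{thm:general}(a)}

Assumption \ref{ass} holds with $\hat\sigma=\sigma$. The upper bounds follow from Theorem \ref{thm:test}, applied with both error levels equal to $\alpha/2$.

For the lower bounds choose $u$ with $\|u\|_*=1$ and $u^\top\Sigma u=\sigma^2$, and choose $z$ with $\|z\|=\ip uz=\Delta$. For a function $\psi$ with values in $[0,1]$ consider
\[
\mu(t)=1\{t>t_0\}\big(z+\rho\,\sigma^{-2}\psi(t)\,\Sigma u\big).
\]
The choice $\psi=0$ satisfies $H_0$, and $\|\mu(t)\|\ge\Delta+\rho$ at all $t>t_0$ with $\psi(t)=1$. The likelihood ratio with respect to $\psi=0$ is $\exp(AZ-A^2/2)$, where $Z$ is standard normal under $\psi=0$ and $A^2=\rho^2\sigma^{-2}\sum_{i>k_0}\psi^2(i/n)$. Taking $\psi=1$ gives $\rho_n^*(h)\ge cn^{-1/2}$. This settles the case in which $h$ is bounded away from zero.

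If $h\to0$, fix $\varepsilon\in(0,1)$ and let $\rho=(1-\varepsilon)\sigma\Gamma(h)/\sqrt{nh}$. Let $\psi$ be a rescaled smooth bump that equals one on an interval of length $h$ and has a support of length $(1+\varepsilon)h$. Take $N\asymp1/h$ translates of $\psi$ by multiples of $1/n$, with disjoint supports in $(t_0,1]$. The resulting means belong to $\cH$ for large $n$, because $\rho h^{-\beta}\to0$ by \eqref{duration}. The corresponding variables $Z_j$ are independent, and $\sqrt{2\log N}-A\to\infty$. Under this condition $N^{-1}\sum_j\exp(AZ_j-A^2/2)\to1$ in $L^1$ \citep[see][Lemma 6.2]{DS01}. Hence $\rho_n^*(h)\ge\rho$ for large $n$. A general sequence $h_n$ is treated by passing to subsequences. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm:poly}}

Write $\|x\|=\max_{i\le r}\ip{u_i}x$. Let $R=\lfloor c_0\sqrt{\log n}\rfloor$, where $c_0>0$ is chosen at the end.

\textbf{Local estimates.} We use the weights \eqref{weights} with the shorter window $\ell=\lceil2^{-R}a_n^{-2}\rceil$. For $k_j=k_0+j\ell$ with $j\ge1$ and $k_j+\ell\le n$, put $Y_j=\sum_lw_lX_{k_j+l}-\hat\mu_0$. Given $\hat\mu_0$, these vectors are independent with laws $N(\vartheta_j,\omega^2\Sigma)$, where
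\[
\omega^2=\sum_lw_l^2\le C2^Ra_n^2,\qquad \|\vartheta_j-\theta_{k_j}\|\le C2^{-R}a_n+\|\hat\mu_0-\mu_0\| .
\]
We condition on $\hat\mu_0$ and assume that $\|\hat\mu_0-\mu_0\|\le2^{-R}a_n$. The probability of this event tends to one.

The entire function
\[
g(x)=\frac2\pi\int_0^x\Big(\frac{\sin t}t\Big)^2dt
\]
is odd and increasing on $\R$, with $|g|\le1$ there, and $g(x)\ge c\min\{x,1\}$ for $x\ge0$. Put $\eta=C'2^{-R/2}a_n$. If the constant $C'$ is large enough, then for all large $n$
\[
\max_j\|\vartheta_j-\theta_{k_j}\|\le\eta\qquad\text{and}\qquad g(\eta/\omega)\ge2^{-R}.
\]
Let $x_i(\vartheta)=(\ip{u_i}\vartheta-\Delta-2\eta)/\omega$. If $\|\theta_{k_j}\|\le\Delta$, then $x_i(\vartheta_j)\le-\eta/\omega$ for all $i$. If $\|\theta_{k_j}\|\ge\Delta+4\eta$, then $x_i(\vartheta_j)\ge\eta/\omega$ for some $i$.

\textbf{A separating function.} Let $P(y)=\prod_{l=0}^R(y+2^{-l})$. For $2^{-R}\le y\le1$, every factor of $P(-y)/P(y)$ has modulus at most one, and a factor with $2^{-l}\le y\le2^{1-l}$ has modulus at most $1/3$. Define
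\[
A(x)=P(g(x))^{2r},\qquad S(x)=A(x)+A(-x).
\]
On $\R$ we have $S\ge P(0)^{2r}=2^{-rR(R+1)}$ and $0\le A/S\le1$. Moreover, $A/S\le9^{-r}\le1/(4r)$ for $x\le-\eta/\omega$, and $A/S\ge3/4$ for $x\ge\eta/\omega$. The function
\[
G(\vartheta)=\Big(\sum_{i=1}^r\frac{A(x_i(\vartheta))}{S(x_i(\vartheta))}-\frac12\Big)\prod_{i=1}^rS(x_i(\vartheta))
\]
therefore satisfies
\begin{equation}\label{sep}
G(\vartheta_j)\le0\ \text{ if }\|\theta_{k_j}\|\le\Delta,\qquad
G(\vartheta_j)\ge e^{-CR^2}\ \text{ if }\|\theta_{k_j}\|\ge\Delta+4\eta .
\end{equation}

\textbf{A bounded unbiased estimator.} The denominators in $G$ cancel, so $G$ extends to an entire function on $\mathbb C^d$. From $|\sin w/w|\le e^{|\mathrm{Im}\,w|}$ we get $|g(x+\mathrm iy)|\le1+|y|e^{2|y|}\le e^{3|y|}$. Hence
\[
|G(\vartheta+\mathrm i\omega y)|\le\exp\{CR(1+|y|)\},\qquad\vartheta,y\in\R^d.
\]
Let $Z$ and $Z'$ be independent with law $N(0,\Sigma)$, and set $\Psi(y)=\mathrm{Re}\,\E\,G(y+\mathrm i\omega Z')$. Then $\|\Psi\|_\infty\le e^{CR^2}$. The law of $Z+\mathrm iZ'$ is invariant under multiplication by $e^{\mathrm it}$. Averaging over $t$ and using the mean value property, we obtain
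\[
\E\,\Psi(\vartheta+\omega Z)=\mathrm{Re}\,\E\,G\big(\vartheta+\omega(Z+\mathrm iZ')\big)=G(\vartheta).
\]

\textbf{The test.} Reject $H_0$ if, for some $\nu$ and some run of $\nu$ consecutive indices $j$,
\[
\sum_j\Psi(Y_j)>\|\Psi\|_\infty\sqrt{6\nu\log n}.
\]
There are at most $n^2$ runs. By \eqref{sep} and Hoeffding's inequality, the conditional probability of a false rejection is at most $1/n$. Under $H_1(4\eta,h)$, condition \eqref{duration} provides a run of length $\nu\ge n^{c}$ on which $G(\vartheta_j)\ge e^{-CR^2}$, where $c$ depends only on $\beta$ and $\gamma$. If $c_0$ is small enough, then $\nu e^{-CR^2}\ge2\|\Psi\|_\infty\sqrt{6\nu\log n}$ for large $n$. The conditional probability of missing this run is then at most $n^{-3}$. Thus $\rho_n^*(h)\le4\eta=4C'2^{-R/2}a_n$. \qed

\subsection{Auxiliary results for the lower bounds}

For the remaining lower bounds we construct priors on $\cH$ that are supported on $H_0$ and on $H_1(\rho,1-t_0)$, respectively. If the total variation distance between the two resulting laws of the data tends to zero, then $\rho_n^*(h)\ge\rho$ for all large $n$ and all $h\le1-t_0$. After dividing the norm by $\Delta$ we may assume that $\Delta=1$.

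\begin{lemma}\label{lem:moments}
Let $\Lambda\subset[0,\infty)$ be a finite set that contains $0$ and whose elements are at least $g>0$ apart. Let $U\ge1$ and $Q=(5U)^{1/g^2}$. There are numbers $m_\lambda>0$ with the following property. For any $c_\lambda\in[1,U]$ with $c_0=1$, there is a probability measure $\pi$ on $[Q^{-2\max\Lambda},1]$ such that
\[
\int x^\lambda\,\pi(dx)=c_\lambda m_\lambda\qquad\text{for all }\lambda\in\Lambda .
\]
\end{lemma}

\begin{proof}
Put mass $y_\nu Q^{-\nu^2}$ at the point $Q^{2\nu}$, for $\nu\in\Lambda$. The moment of order $\lambda$ equals $Q^{\lambda^2}\sum_\nu Q^{-(\lambda-\nu)^2}y_\nu$. The matrix $(Q^{-(\lambda-\nu)^2})_{\lambda,\nu}$ has unit diagonal, and its off-diagonal row sums are at most $2/(Q^{g^2}-1)\le1/(2U)$. By the Neumann series, the system $\sum_\nu Q^{-(\lambda-\nu)^2}y_\nu=c_\lambda$ has a solution with $\max_\lambda|y_\lambda-c_\lambda|\le1$. This solution is nonnegative, and the equation for $\lambda=0$ shows that the total mass is one. Finally, multiply all support points by $Q^{-2\max\Lambda}$.
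\end{proof}

The next lemma gives a sequence which is never negative twice in a row, but has the same multilinear moments as the constant sequence $-1$.

\begin{lemma}\label{lem:chain}
There are random variables $W_j\in\{-47,1,3,25\}$, $j\in\mathbb Z$, such that no two consecutive ones are negative and
\[
\E\prod_{j\in A}W_j=(-1)^{|A|}\qquad\text{for every finite set }A\subset\mathbb Z .
\]
\end{lemma}

\begin{proof}
Let $G_j$ be independent and uniformly distributed on $\{-6,2,4\}$, so that $\E G_j=0$. If $G_{j-1}>0$, put $Y_j=G_{j-1}$. If $G_{j-1}=-6$, put $Y_j=2$, $-46$ or $26$ according to whether $G_j=-6$, $2$ or $4$. Let $W_j=Y_j-1$. Then $W_j<0$ only if $(G_{j-1},G_j)=(-6,2)$, and this cannot happen for two consecutive indices.

Since $2-46+26=-18$ and $-12-92+104=0$, we have
\[
\E[Y_j\mid G_i,\,i<j]=G_{j-1},\qquad\E[Y_jG_j\mid G_i,\,i<j]=0 .
\]
Let $A$ be nonempty with largest element $j$. Integrating $\prod_{i\in A}Y_i$ over $G_j$ replaces $Y_j$ by $G_{j-1}$. Integrating next over $G_{j-1}$ gives zero, whether or not $j-1\in A$. Hence $\E\prod_{i\in A}Y_i=0$ for every nonempty $A$, and the claim follows by expanding $\prod_{j\in A}(Y_j-1)$.
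\end{proof}

\begin{lemma}\label{lem:embed}
Let $a_n^2\le a\le a_n$, $z\in\R^d$ and $e\in\{1,2\}$. Let $F_j:\R\to\R^{d\times e}$ be smooth functions that vanish outside $[-2,2]$ and whose derivatives of order $0,\dots,\lceil\beta\rceil$ are bounded by a fixed constant. There are constants $C_0$ and $C_1$ such that the following holds for large $n$, with $b=C_0a^{1/\beta}$ and $\tau=C_1a/a_n$.
\begin{itemize}
\item[(i)] For all $\zeta_j\in[-1,1]^e$, the function
\[
\mu_\zeta(t)=1\{t>t_0\}\Big(z+a\sum_jF_j(t/b-j)\,\zeta_j\Big)
\]
belongs to $\cH$ and has benchmark $0$. It involves only $N=O(a^{-1/\beta})=O(n)$ indices $j$.
\item[(ii)] For any two laws of $\zeta$, the total variation distance between the resulting laws of the data is at most that between the resulting laws of $\tau\zeta+Z$. Here $Z$ is standard normal in $\R^{eN}$ and independent of $\zeta$.
\end{itemize}
\end{lemma}

\begin{proof}
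At most five terms of the sum are nonzero at any point. On $(t_0,1]$ the $i$th derivative of $\mu_\zeta-z$ is therefore $O(ab^{-i})$ for $0\le i\le\lceil\beta\rceil$. As $b\le1$, the Lipschitz and H\"older constants are both at most $Cab^{-\beta}$, which is at most $L$ if $C_0$ is large. This proves (i).

After subtracting $z$ and multiplying by $\Sigma^{-1/2}$, the observations after time $k_0$ have the form $A\zeta+Z'$, with a matrix $A$ and a standard normal vector $Z'$. Since $nb\ge1$, we have $\|A\|_{\rm op}\le Ca\sqrt{nb}\le C_1a/a_n=\tau$ for a suitable $C_1$. For every $\zeta$, the vector
\[
\tau^{-1}A(\tau\zeta+Z)+(\mathrm{Id}-\tau^{-2}AA^\top)^{1/2}Z'',
\]
with an independent standard normal $Z''$, has the law of $A\zeta+Z'$. The data can thus be generated from $\tau\zeta+Z$ by a Markov kernel, which proves (ii).
\end{proof}

We also use the standard Hermite expansion of Gaussian mixtures, as in \citet{CL11}. Let $f_0$ and $f_1$ be the densities of $\tau\zeta+Z$ in $\R^e$ under two compactly supported laws of $\zeta$, and let $\phi$ be the standard normal density. In multi-index notation,
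\begin{equation}\label{hermite}
\int\frac{(f_1-f_0)^2}\phi=\sum_{\mathbf i}\frac{\tau^{2|\mathbf i|}}{\mathbf i!}\big(\E_1\zeta^{\mathbf i}-\E_0\zeta^{\mathbf i}\big)^2 .
\end{equation}

\subsection{Priors near a corner and near a power law boundary}

We call $(z,v)$ a \emph{tangent pair} if $\|z\|=1$, $\|v\|\le1$ and the function
\[
\varphi(x)=\|z+xv\|-1
\]
is nonnegative on $\R$. This function is convex and $1$-Lipschitz, and $\varphi(0)=0$. For $x>0$ the slopes
\[
\kappa_\pm(x)=\varphi(\pm x)/x\in[0,1],\qquad\kappa(x)=\kappa_+(x)+\kappa_-(x)
\]
are nondecreasing in $x$. For $y>-1$ we have
\begin{equation}\label{chart}
\|(1+y)z+xv\|-1=y+(1+y)\,\varphi\Big(\frac x{1+y}\Big),
\end{equation}
and the last term is nonincreasing in $y$.

In the following two propositions, $n$ may run through a subsequence. The tangent pair, the scale $a$ and the integer $k\ge1$ may depend on $n$. We assume that
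\begin{equation}\label{small}
a_n^2\le a\le a_n\qquad\text{and}\qquad n\,(C_1a/a_n)^{k+1}\to0,
\end{equation}
where $C_1$ is the constant of Lemma \ref{lem:embed} for the functions $F_j$ used in the proofs. It does not depend on the tangent pair, on $a$ or on $k$. In particular, $\tau=C_1a/a_n\le1$ for large $n$.

\begin{proposition}\label{prop:corner}
Let $\delta=235^{-2k}/10$. Assume \eqref{small} and
\begin{equation}\label{corner}
0<\kappa(a)\le(1+\delta)\,\kappa(\delta a).
\end{equation}
Then $\rho_n^*(h)\ge\delta a\kappa(a)$ for large $n$.
\end{proposition}

\begin{proof}
\emph{Step 1: the coefficients.} Let $r=235^{-2k}=10\delta$, and apply Lemma \ref{lem:moments} with $\Lambda=\{0,\dots,k\}$ and $U=47$. For every $w\in[1,47]$ we obtain a law $\pi_w$ on $[r,1]$ whose moment of order $i\le k$ equals $m_i$ for even $i$ and $wm_i$ for odd $i$. Let $\pi_{-w}$ be its reflection. The same moment formulas then hold for negative indices, so the first $k$ moments of $\pi_w$ are affine functions of $w$ on $\{1\le|w|\le47\}$.

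Under the null prior let $W_j=-1$ for all $j$. Under the alternative prior let $(W_j)$ be the sequence of Lemma \ref{lem:chain}. Given $(W_j)$, draw $\zeta_j$ independently from $\pi_{W_j}$.

\emph{Step 2: the laws of $\tau\zeta+Z$ are close.} The mixture
\[
\tilde\pi_w=\frac{47+w}{94}\,\pi_{47}+\frac{47-w}{94}\,\pi_{-47}
\]
has the same first $k$ moments as $\pi_w$. By \eqref{hermite} and the Cauchy--Schwarz inequality, the laws of $\tau\zeta_j+Z_j$ under $\pi_w$ and $\tilde\pi_w$ have total variation distance at most $(\sum_{i>k}\tau^{2i}/i!)^{1/2}\le\tau^{k+1}$. Conditioning on $(W_j)$ shows that, under either prior, replacing every $\pi_{W_j}$ by $\tilde\pi_{W_j}$ changes the law of $\tau\zeta+Z$ by at most $N\tau^{k+1}$.

After this replacement, the $\zeta_j$ are drawn independently from $\pi_{S_j}$, where the labels $S_j\in\{-47,47\}$ are independent given $(W_j)$ and have conditional means $W_j$. Under both priors,
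\[
\E\prod_{j\in A}S_j=\E\prod_{j\in A}W_j=(-1)^{|A|}.
\]
A law on $\{-47,47\}^N$ is determined by these moments, so the two modified laws coincide. The original laws of $\tau\zeta+Z$ are therefore at distance at most $2N\tau^{k+1}$, which tends to zero by \eqref{small}.

\emph{Step 3: the paths.} Let $K:\R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-3/2,3/2)$, with $\sum_{j\text{ even}}K(\cdot-j)=1$. Put
\[
\xi_1(t)=\sum_{j\text{ even}}K(t/b-j)\zeta_j,\qquad\xi_2(t)=\sum_{j\text{ odd}}K(t/b-j)\zeta_j .
\]
If $|t/b-j|\le1/2$, one of these two numbers equals $\zeta_j$, and the other is a convex combination of $\zeta_{j-1}$ and $\zeta_{j+1}$. Under the null prior both are negative. Under the alternative prior, either $\zeta_j\ge r$ or both of its neighbours are at least $r$. Hence $\max\{\xi_1(t),\xi_2(t)\}\ge r$ for every $t$.

Write $\kappa_\pm=\kappa_\pm(a)$ and $\kappa=\kappa(a)$. Set $\mu=0$ on $[0,t_0]$, and on $(t_0,1]$ define
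\[
\mu=(1+y)z+xv,\qquad x=\frac a4(\xi_1-\xi_2),\qquad y=\frac a4(\kappa_-\xi_1+\kappa_+\xi_2).
\]
This function has the form required in Lemma \ref{lem:embed}, and $|x|,|y|\le a/2\le1/2$.

\emph{Step 4: the hypotheses.} We claim that
\[
0\le\max\{\kappa_+x',-\kappa_-x'\}-\varphi(x')\le\delta a\kappa\qquad\text{for }|x'|\le a .
\]
The first inequality is convexity. The second is clear for $|x'|\le\delta a$. For $|x'|>\delta a$ it follows from $\kappa_\pm(a)-\kappa_\pm(\delta a)\le\kappa(a)-\kappa(\delta a)\le\delta\kappa$, which holds by \eqref{corner}.

Now $y+\kappa_+x=a\kappa\xi_1/4$ and $y-\kappa_-x=a\kappa\xi_2/4$. Applying the claim with $x'=x/(1+y)$ in \eqref{chart}, we find
\[
\frac{a\kappa}4\max\{\xi_1,\xi_2\}-\frac32\,\delta a\kappa\le\|\mu\|-1\le\frac{a\kappa}4\max\{\xi_1,\xi_2\}.
\]
Under the null prior the right-hand side is negative. Under the alternative prior the left-hand side is at least $\delta a\kappa$ on all of $(t_0,1]$. Step 2 and Lemma \ref{lem:embed} complete the proof.
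\end{proof}

\begin{proposition}\label{prop:power}
Fix $q\in(1,2)$ and an integer $J\ge1$ with $J(q-1)<1$. There is a constant $C_2=C_2(q,J)$ with the following property. Let $H=H_n\ge1$ and $\delta'=(2H)^{-C_2k}$. Assume \eqref{small}, $\varphi(a)>0$,
\begin{equation}\label{power}
H^{-1}(x/a)^q\le\varphi(x)/\varphi(a)\le H(x/a)^q\qquad\text{for }\delta'a\le x\le a,
\end{equation}
and
\begin{equation}\label{thin}
a^{-1/\beta}\big(H\varphi(a)/a\big)^{2J+2}\to0 .
\end{equation}
Then $\rho_n^*(h)\ge\delta'\varphi(a)$ for large $n$.
\end{proposition}

\begin{proof}
\emph{Step 1: the coefficients.} The numbers $i+qj$ with integers $0\le i\le k$ and $0\le j\le J$ are at least $g=\min\{q-1,1-J(q-1)\}$ apart. We apply Lemma \ref{lem:moments} to this set with $U=(32H^2)^J$. It gives laws $\pi_0$ and $\pi_1$ on $[r,1]$, where $r=(5U)^{-2(k+qJ)/g^2}$, such that
\[
\int\xi^{i+qj}\,d\pi_1=(32H^2)^j\int\xi^{i+qj}\,d\pi_0,\qquad i\le k,\ j\le J .
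\]
Choose $C_2$ so large that $\delta'\le r^2/(128H)$ for all $k\ge1$ and $H\ge1$.

Let $\lambda_0=H$ and $\lambda_1=1/(32H)$. Under prior $\iota\in\{0,1\}$, let $\zeta_l=(\xi_l,\eta_l)$ be independent with
\[
\xi_l\sim\pi_\iota,\qquad\eta_l=\lambda_\iota\,\xi_l^q\,\varphi(a)/a .
\]
The moments $\E\,\xi_l^i\eta_l^j$ with $i\le k$ and $j\le J$ are the same under both priors. Moreover, $0\le\eta_l\le\omega:=H\varphi(a)/a$, and $\omega\to0$ by \eqref{thin}.

\emph{Step 2: the laws of $\tau\zeta+Z$ are close.} Subtract from $\zeta_l$ its mean, which is the same under both priors. This preserves the moment identities, and the two coordinates remain bounded by $1$ and $\omega$ in absolute value. Jensen's inequality then gives $f_0\ge\phi/\mathrm e$ in the notation of \eqref{hermite}. Consequently
\[
\chi^2:=\int\frac{(f_1-f_0)^2}{f_0}\le C\big(\tau^{2k+2}+\omega^{2J+2}\big).
\]
By \eqref{small} and \eqref{thin} we have $N\chi^2\to0$. The $\chi^2$-divergence $(1+\chi^2)^N-1$ of the product laws tends to zero, and so does their total variation distance.

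\emph{Step 3: the paths.} Let $K(t)=\exp\{-t^2/(1-t^2)\}$ for $|t|<1$ and $K(t)=0$ otherwise. Both $K$ and $K^q$ are smooth. With $K_l=K(t/b-l)$, set $\mu=0$ on $[0,t_0]$, and on $(t_0,1]$ define
\[
\mu=(1+y)z+xv,\qquad x=\frac a4\sum_lK_l\xi_l,\qquad y=-a\sum_lK_l^q\eta_l=-\lambda_\iota\varphi(a)S,
\]
where $S=\sum_l(K_l\xi_l)^q$. This function has the form required in Lemma \ref{lem:embed}.

\emph{Step 4: the hypotheses.} At each $t$, at most two of the $K_l$ are nonzero, and one of them is at least $1/2$. Therefore
\[
ar/8\le x\le a/2,\qquad S\le(4x/a)^q\le2S,\qquad r^2/4\le S\le2,
\]
and $-1/2\le y\le0$ for large $n$. By \eqref{chart},
\[
y+\varphi(x)\le\|\mu\|-1\le y+\varphi(2x)/2 .
\]
Condition \eqref{power} gives $\varphi(2x)\le H\varphi(a)S$ and $\varphi(x)\ge\varphi(a)S/(16H)$. Hence $\|\mu\|\le1$ under prior $0$. Under prior $1$ we obtain $\|\mu\|-1\ge\varphi(a)S/(32H)\ge\delta'\varphi(a)$ on all of $(t_0,1]$. Step 2 and Lemma \ref{lem:embed} complete the proof.
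\end{proof}

\subsection{Proof of Theorem \ref{thm:lq} and of the lower bound in Theorem \ref{thm:poly}}

Take $k=\lceil\sqrt{\log n}\rceil$ and $a=a_ne^{-2k}$. Then \eqref{small} holds, because $n\le e^{k^2}$.

For a polyhedral norm, let $z$ be a vertex of the unit ball. Since $d\ge2$, there are two different vectors $u_1,u_2$ with $\|u_i\|_*=\ip{u_i}z=1$. Choose $v$ with $\|v\|\le1$ and $\ip{u_1}v=0<\ip{u_2}v$. Then $(z,v)$ is a tangent pair. The function $\varphi$ is piecewise linear, so $\kappa$ is a positive constant near zero. Thus \eqref{corner} holds for large $n$, and Proposition \ref{prop:corner} gives $\rho_n^*(h)\ge a_ne^{-Ck}$. This completes the proof of Theorem \ref{thm:poly}.

For the $\ell_q$-norm with $1<q<1+1/(2\beta)$, let $z$ and $v$ be unit vectors along the first two coordinate axes. Then $\varphi(x)=(1+|x|^q)^{1/q}-1\asymp|x|^q$ on $[-1,1]$, so \eqref{power} holds with a constant $H$. The integer $J=\lfloor1/(2\beta(q-1))\rfloor$ satisfies $J\ge1$, $J(q-1)\le1/2$ and $(2J+2)(q-1)>1/\beta$. The last inequality gives \eqref{thin}, and Proposition \ref{prop:power} yields $\rho_n^*(h)\ge a_n^qe^{-Ck}$.

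The upper bound in Theorem \ref{thm:lq} follows from Theorem \ref{thm:general}(a). So does the rate $n^{-1/2}$ for $1+1/(2\beta)\le q<\infty$, because $a_n^{1+1/(2\beta)}=n^{-1/2}$. The cases $q=1$ and $q=\infty$ are covered by Theorem \ref{thm:poly}. \qed

\subsection{Proof of Theorem \ref{thm:general}(b)}

Write $s=s_*$. In view of part (a), it remains to show that
\begin{equation}\label{goal}
\limsup_{n\to\infty}\frac{\log\rho_n^*(h)}{\log n}\ge-\frac{s\beta}{2\beta+1}\qquad\text{if }s<1+\frac1{2\beta}.
\end{equation}
We will find scales on which the unit sphere resembles either a corner or a power function.

\textbf{Choice of tangent pairs.} By the definition of $s_*$, uniformly over all tangent pairs,
\begin{equation}\label{upperslope}
\kappa(x)\le2\varrho(x)/x\le x^{s-1+o(1)}\qquad(x\to0).
\end{equation}
Conversely, let $\tau\le1/2$ and let $z,w$ attain the supremum that defines $\varrho(\tau)$. Choose $u$ with $\|u\|_*=\ip uz=1$, and put $v=(w-\ip uwz)/2$. Then $\ip uv=0$, so $(z,v)$ is a tangent pair. By \eqref{chart},
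\[
\|z\pm\tau w\|-1\le\pm\tau\ip uw+\varphi(\pm4\tau)/2,
\]
and adding these two inequalities gives $\kappa(4\tau)\ge\varrho(\tau)/\tau$. As $s<2$, there is a sequence $\tau\to0$ along which $\varrho(\tau)=\tau^{s+o(1)}$. We thus obtain numbers $x_m\to0$ and tangent pairs whose slopes $\kappa_m=\kappa_{m,+}+\kappa_{m,-}$ satisfy
\begin{equation}\label{lowerslope}
\kappa_m(x_m)=x_m^{s-1+o(1)}.
\end{equation}

Fix $\varepsilon\in(0,1/2)$, and put $k=\lceil3/\varepsilon\rceil$, $\delta=235^{-2k}/10$ and $T_m=\varepsilon\log(1/x_m)$. Below we select a scale $a\in[x_m,x_m^{1-\varepsilon}]=[x_m,x_me^{T_m}]$. We then let $n=n_m$ be the largest integer with $a_n^{1+\varepsilon}\ge a$. Condition \eqref{small} holds for this choice, since $a/a_n\le n^{-\varepsilon/3}$. We claim that, along a subsequence,
\begin{equation}\label{claim}
\rho_n^*(h)\ge x_m^{s+\varepsilon+o(1)}.
\end{equation}
As $x_m\ge a^{1/(1-\varepsilon)}=a_n^{(1+\varepsilon)/(1-\varepsilon)+o(1)}$, the bound \eqref{goal} then follows by letting $\varepsilon\to0$.

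\textbf{Case 1.} Suppose that for infinitely many $m$ there is an $a\in[x_m/\delta,x_m^{1-\varepsilon}]$ with $\kappa_m(a)\le(1+\delta)\kappa_m(\delta a)$. Proposition \ref{prop:corner} gives $\rho_n^*(h)\ge\delta a\kappa_m(a)\ge x_m\kappa_m(x_m)$, and \eqref{claim} follows from \eqref{lowerslope}.

\textbf{Case 2.} Otherwise, for all large $m$, we have $\kappa_m(a)>(1+\delta)\kappa_m(\delta a)$ throughout this range. For $t\in[0,1]$ define
\[
f_m(t)=\frac1{T_m}\log\frac{\kappa_m(x_me^{tT_m})}{\kappa_m(x_m)},\qquad
f_m^\pm(t)=\max\Big\{-1,\ \frac1{T_m}\log\frac{\kappa_{m,\pm}(x_me^{tT_m})}{\kappa_m(x_m)}\Big\}.
\]
These functions are nondecreasing, with $f_m(0)=0$ and $f_m^\pm\le f_m$. By \eqref{upperslope} and \eqref{lowerslope}, $f_m(1)\le s-1+o(1)$. Helly's selection theorem gives a subsequence along which they converge pointwise to limits $f$ and $f^\pm$. These satisfy $f=\max\{f^+,f^-\}$ and $f(1)-f(0)\le s-1$. Iterating the assumption of Case 2 gives
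\[
f(t')-f(t)\ge\frac{\log(1+\delta)}{\log(1/\delta)}\,(t'-t)\qquad\text{for }t<t' .
\]
In particular, this case can occur only if $s>1$.

Monotone functions are differentiable almost everywhere, and $\int_0^1f'\le f(1)-f(0)$. Hence there is a point $t_*\in(0,1)$ at which $f$, $f^+$ and $f^-$ are differentiable and $0<f'(t_*)\le s-1$. Replacing $v$ by $-v$ if necessary, we may assume that $f^+(t_*)=f(t_*)\geq0$. Since $f-f^+\ge0$, the derivatives of $f$ and $f^+$ also agree at $t_*$. Put
\[
q=1+f'(t_*),\qquad J=\Big\lfloor\frac1{2\beta(s-1)}\Big\rfloor .
\]
Then $J\ge1$ and $J(q-1)\le1/2$. Choose $\varepsilon_1\in(0,1/2)$ so small that
\begin{equation}\label{eps1}
C_2(q,J)\,k\,\varepsilon_1<1\qquad\text{and}\qquad(2J+2)(s-1-\varepsilon_1)>1/\beta .
\end{equation}
By differentiability, there is a $w\in(0,\min\{t_*,1/2\})$ such that $f^+$ differs from its tangent at $t_*$ by at most $\varepsilon_1w/3$ on $[t_*-w,t_*]$. We use convergence on a finite grid of mesh at most $\varepsilon_1w/3$, and monotonicity between the grid points. This yields, for large $m$,
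\[
\big|f_m^+(t)-f_m^+(t_*)-(q-1)(t-t_*)\big|\le\varepsilon_1w\qquad\text{for all }t\in[t_*-w,t_*].
\]
In particular, the truncation at $-1$ is not active on this interval.

Let $a=x_me^{t_*T_m}$ and $H=e^{\varepsilon_1wT_m}$. The last display states that the inequalities in \eqref{power} hold for $e^{-wT_m}a\le x\le a$. By the first part of \eqref{eps1}, $\delta'=(2H)^{-C_2k}\ge e^{-wT_m}$ for large $m$, so \eqref{power} is satisfied. Since $e^{T_m}\le1/a$, the bound \eqref{upperslope} gives $H\varphi(a)/a\le a^{s-1-\varepsilon_1+o(1)}$. The second part of \eqref{eps1} then implies \eqref{thin}. Proposition \ref{prop:power} now gives
\[
\rho_n^*(h)\ge e^{-wT_m}\,a\,\kappa_{m,+}(a)\ge x_m\,\kappa_m(x_m)\,e^{-T_m}=x_m^{s+\varepsilon+o(1)} .
\]
This is \eqref{claim}, and the proof is complete. \qed

\end{document}
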